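\documentclass{llncs}

\usepackage{latexsym,amssymb,amsmath}

\newcommand{\lra}{\longrightarrow}
\newcommand{\ra}{\rightarrow}
\newcommand{\ex}{\exists}
\newcommand{\fa}{\forall}
\newcommand{\dotfa}{\dot{\fa}}
\newcommand{\dotvee}{\dot{\vee}}
\newcommand{\dotneg}{\dot{\neg}}
\newcommand{\Null}{\mathit{Null}}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Nat}{\mathit{Nat}}
\newcommand{\Ext}{\mathit{Ext}}
\newcommand{\HT}{HOL^{\tau}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Sh}{\mathrm{Sh}}

\begin{document}
\title{Naive Skolemization in Combinatory Type Theory is Conservative
over Higher-Order Arithmetic with Dependent Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
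\institute{}
\maketitle

\section{Introduction}

Dowek's clausal presentation $HOL^{\pm}$ of Simple Type Theory
\cite{clausal} removes quantifiers with the rule
$\varepsilon(\dotfa_T~x) \lra_+ \neg\neg\varepsilon(x~H_T(x))$.
The Skolem symbol $H_T$ is a function symbol, so it never occurs
without its argument. This is the first-order form of Miller's
restriction on Skolem symbols \cite{Miller,skolem}, and it is what
makes $HOL^{\pm}$ conservative over Simple Type Theory.

If $H_T$ is made a constant, we obtain a theory $\HT$ in which
Skolemization is {\em naive}, as it was in Andrews' resolution method
\cite{Andrews71}. Conservativity is lost, because the type theoretical
axiom of choice becomes provable \cite{Andrews72,skolem}. However,
$\HT$ has no axiom of extensionality. The constant $H_T$ may take
different values on two predicates that define the same set, so it is
not a choice function on sets. This leaves open what naive
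Skolemization adds to ordinary mathematics.

We prove that, for statements about numbers, sets of numbers, sets of
sets of numbers and so on, it adds exactly the axiom of dependent
choice. {\em A proposition of higher-order arithmetic is provable in
$\HT$ if and only if it is provable in higher-order arithmetic with
dependent choice.} For instance, if ZF is consistent, Hilbert's choice
operator at all types does not yield a set of reals without the Baire
property. We also determine the effect of extensionality, one level at
a time: assuming it for the first $k$ levels of predicates adds exactly
the axiom of choice for families indexed by $\cP^k(\NN)$. As in
\cite{clausal}, terms are built with combinators, and there is no
conversion under a $\lambda$. Proofs may contain cuts.

It is known that non-extensional choice implies dependent choice
\cite{Krivine03}. In the other direction, the closest result is due to
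Krivine \cite{Krivine12}, who built a realizability model of set theory
where non-extensional choice holds and the reals cannot be well
ordered. Such a model excludes particular consequences. Conservativity
requires us to start from an {\em arbitrary} model of dependent choice,
and to add the choice operators without adding a real or a set of
reals.

We do this by adding projective sets. Their link with non-extensional
choice is well known \cite{Aczel,nlab}, and we borrow from Blass
\cite{Blass} the principle of small violations of choice. The new sets
are generic, in the manner of Fra\"{\i}ss\'e limits and of Winkler's
Skolem expansions \cite{Winkler}, and they live in an atomic topos
\cite{BD} (see \cite{Kihara} for recent work on choice in such
toposes). The new ingredient is the site constructed in
Section~\ref{amalgamation}, which makes the generic set projective.

\section{Skolem symbols as constants}

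\begin{definition}[The theory $\HT$]
The sorts are the simple types over $\iota$ and $o$. Terms are formed
by application from variables and from the constants
$$\begin{array}{c}
K_{T,U} : T \ra U \ra T \qquad
S_{T,U,V} : (T \ra U \ra V) \ra (T \ra U) \ra T \ra V\\
\dotvee : o \ra o \ra o \qquad \dotneg : o \ra o \qquad
\dotfa_T : (T \ra o) \ra o \qquad H_T : (T \ra o) \ra T\\
0 : \iota \qquad \Succ, \Pred : \iota \ra \iota \qquad
\Null : \iota \ra o
\end{array}$$
The only predicate symbol is $\varepsilon$, with one argument of sort
$o$. The equations are
$$(K~x~y) = x \qquad (S~x~y~z) = (x~z~(y~z)) \qquad
(\Pred~(\Succ~x)) = x$$
and the polarized rules are
$$\begin{array}{rcl@{\qquad}rcl}
\varepsilon(x~\dotvee~y) &\lra_-& \varepsilon(x) \vee \varepsilon(y)&
\varepsilon(x~\dotvee~y) &\lra_+& \neg\neg\varepsilon(x)\\
&&& \varepsilon(x~\dotvee~y) &\lra_+& \neg\neg\varepsilon(y)\\
\varepsilon(\dotneg~x) &\lra_-& \neg\varepsilon(x) &
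\varepsilon(\dotneg~x) &\lra_+& \neg\varepsilon(x)\\
\varepsilon(\dotfa_T~x) &\lra_-& \fa y~\varepsilon(x~y) &
\varepsilon(\dotfa_T~x) &\lra_+& \neg\neg\varepsilon(x~(H_T~x))\\
\varepsilon(\Null~(\Succ~x)) &\lra_-& \bot &
\varepsilon(\Null~0) &\lra_+& \neg\bot
\end{array}$$
\end{definition}

By \cite[Section 3]{clausal}, a sequent of this language is provable
modulo these rules exactly when it is provable, in classical predicate
logic with equality, from the universal closures of the equations, of
$P \Rightarrow A$ for each rule $P \lra_- A$, and of $A \Rightarrow P$
for each rule $P \lra_+ A$. We use nothing else about Polarized
deduction modulo.

\begin{proposition}\label{comprehension}
Let $A$ be a proposition and $x_1, \ldots, x_n, y$ be variables. There
are terms $p$ and $f$, in which the $x_i$ do not occur, such that $\HT$
proves
$$\varepsilon(p~x_1~\ldots~x_n) \Leftrightarrow A
\qquad\mbox{and}\qquad
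(\ex y~A) \Rightarrow ((f~x_1~\ldots~x_n)/y)A$$
\end{proposition}

\begin{proof}
The rules imply that $\varepsilon$ commutes with disjunction, negation
and universal quantification. As application is the only term
constructor, any variable can be abstracted from any term with $S$ and
$K$. This gives $p$, by induction on $A$. Now let $q$ be the term
obtained in this way for $\neg A$ and $x_1, \ldots, x_n, y$. We get $f$
by abstracting the $x_i$ from $(H_T~(q~x_1~\ldots~x_n))$. \qed
\end{proof}

So every Skolem constant is definable in $\HT$, and an upper bound for
this theory applies to all uses of naive Skolemization. Also, Leibniz
equality $x \doteq y$, defined as
$\fa p~(\varepsilon(p~x) \Rightarrow \varepsilon(p~y))$, permits
substitution in all propositions.

\begin{definition}[Higher-order arithmetic]
The theory $Z_\omega$ has sorts $0, 1, 2, \ldots$, with equality in each
sort, zero and successor in sort $0$, and membership between the sorts
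$j$ and $j+1$. Its axioms are Peano's axioms for zero and successor,
including induction, together with extensionality and full
comprehension.
\end{definition}

Each sort has a definable pairing and is embedded in the next by
singletons. So we can speak of functions between sorts. We consider two
schemes, where $A$ may contain parameters and $y$ has any sort:
$$\begin{array}{l@{\qquad}l}
DC & \fa x \ex y~A(x,y) \Rightarrow
\fa x \ex f~(f(0) = x \wedge \fa n~A(f(n),f(n+1)))\\
AC_k & \fa x \ex y~A(x,y) \Rightarrow \ex f \fa x~A(x,f(x))
\end{array}$$
In $DC$ the variable $x$ has the sort of $y$, and in $AC_k$ it has sort
$k$. The scheme $AC_0$ is countable choice, which follows from $DC$.

\begin{definition}[Translation]
Let $\iota_0 = \iota$ and $\iota_{j+1} = \iota_j \ra o$. Let $\Nat(x)$
state that $x$ satisfies every predicate that holds of $0$ and is closed
under $\Succ$. Define partial equivalence relations on the sorts
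$\iota_j$ by
$$\begin{array}{rcl}
x \approx_0 y &\mbox{~is~}& \Nat(x) \wedge x \doteq y\\
p \approx_{j+1} q &\mbox{~is~}& \fa x \fa y~(x \approx_j y \Rightarrow
(\varepsilon(p~x) \Leftrightarrow \varepsilon(q~y)))
\end{array}$$
The translation $A^*$ of a proposition $A$ of $Z_\omega$ replaces the
sort $j$ by $\iota_j$, equality by $\approx_j$ and $x \in p$ by
$\varepsilon(p~x)$, and restricts the quantifiers to the $x$ such that
$x \approx_j x$.

The set $\Ext_k$ consists of the axioms
$$\fa p \fa q~(\fa x~(\varepsilon(p~x) \Leftrightarrow \varepsilon(q~x))
\Rightarrow p \doteq q)$$
for $p, q$ of sort $\iota_j$, $1 \leq j \leq k$. In particular
$\Ext_0$ is empty.
\end{definition}

The easy half of our result is the usual derivation of dependent choice
from non-extensional choice.

\begin{proposition}\label{lower}
If a closed proposition $A$ is provable in $Z_\omega + DC + AC_k$, then
$A^*$ is provable in $\Ext_k$ modulo $\HT$.
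\end{proposition}

\begin{proof}
Translations are invariant under the relations $\approx$, and by
Proposition~\ref{comprehension} every invariant proposition defines a
predicate $p$ with $p \approx p$. This gives comprehension. The
equality and extensionality axioms follow from the definition of
$\approx$. Peano's axioms follow from the definition of $\Nat$ and the
rules for $\Pred$ and $\Null$.

Assume the translation of $\fa x \ex y~B(x,y)$.
Proposition~\ref{comprehension} gives a term $f$ such that
$x \approx x$ implies $(f~x) \approx (f~x)$ and $B^*(x,(f~x))$.

For $DC$, let $a \approx a$. Let $G$ be the least relation that
contains $(0,a)$ and is closed under
$(n,y) \mapsto ((\Succ~n),(f~y))$. By induction, each $n$ with
$\Nat(n)$ is related by $G$ to some $y$, this $y$ is unique up to
$\doteq$, and $y \approx y$. The proposition
$\ex y~(G(n,y) \wedge y \approx z)$ is invariant in $n$ and $z$, and it
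defines the required sequence.

For $AC_k$ with $k > 0$, let $r$ be a closed term such that
$\varepsilon(r~p~x)$ is equivalent to
$x \approx_{k-1} x \wedge \varepsilon(p~x)$. If $p \approx_k q$, then
$(r~p) \approx_k p$, and $\Ext_k$ gives $(r~p) \doteq (r~q)$. Hence
$y \approx (f~(r~p))$ is invariant in $p$ and $y$, and it defines a
choice function. \qed
\end{proof}

\section{Universes}

\begin{definition}[Universe, Extension]
A {\em universe} is a countable well-pointed topos with a natural
number object $\NN$. An {\em extension} of a universe is a full and
faithful logical functor from it to another universe.
\end{definition}

We call the objects of a universe {\em sets}. One reasons about them
classically, with products, subsets, quotients and power sets, but
without choice, replacement or unbounded separation \cite{MM}. The sets
$N_0 = \NN$ and $N_{j+1} = \cP(N_j)$ form a model of $Z_\omega$. Every
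countable model of $Z_\omega$ arises in this way: take as sets its
subsets of the sorts, and as maps its functional relations. An
extension adds no element and no subset to an old set, so it does not
change this model.

\begin{definition}[Projective set, Seed]
A set $P$ is {\em projective} if every surjection onto $P$ has a
section, that is, if choice holds for families indexed by $P$. It is
{\em ample} if, in addition, $\NN$ and $P \times P$ can be injected in
$P$. A universe has {\em enough projectives} if each of its sets is a
quotient of a projective set.

A set $\Sigma$ is a {\em seed} if every set is a quotient of a subset
of $\Sigma \times W$, for some well-ordered set $W$.
\end{definition}

Subsets of projective sets are projective. A universe {\em satisfies
$DC$} if dependent choice holds for the relations on each of its sets.
The universe associated with a model of $Z_\omega + DC + AC_k$
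satisfies $DC$, and its set $N_k$ is ample.

The existence of a seed is Blass' principle of small violations of
choice \cite{Blass}. It is used as follows. Fix a partial surjection
$\pi$ from $\Sigma \times W$ onto a set $Y$. For $Z \subseteq Y$ and
$s \in \Sigma$, let $\pi_s(Z)$ be $\pi(s,w)$ for the least $w$ such that
$\pi(s,w) \in Z$, if there is one. When $Z$ is not empty, $\pi_s(Z)$ is
defined for at least one $s$.

\begin{proposition}\label{model}
Let $\cM$ be a universe with enough projectives, where $N_k$ is
projective. There is a model of $\HT$ and $\Ext_k$ in which, for every
closed $A$, the proposition $A^*$ is valid if and only if $A$ holds in
$\cM$.
\end{proposition}

\begin{proof}
We define a non-empty projective set $D_T$ for each sort. Let
$D_\iota = \NN$ and $D_o = \{0,1\}$. Let $D_{T \ra U}$ be a projective
set with a surjection onto the set of functions from $D_T$ to $D_U$, and
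interpret application through this surjection. For the sorts
$\iota_1, \ldots, \iota_k$ we take the identity as surjection. This is
possible because $N_0, \ldots, N_k$ can all be injected in $N_k$.

Every function $h$ from $D_{T_1} \times \ldots \times D_{T_n}$ to $D_U$
is represented by an element of $D_{T_1 \ra \ldots \ra T_n \ra U}$. For
$n = 1$ this is surjectivity. For $n > 1$, use the projectivity of
$D_{T_1}$ to choose for each $a$ a representative of $h(a,\ldots)$, and
then represent the function so obtained.

As $D_{T \ra o}$ is projective, there is a function that maps each
$p \in D_{T \ra o}$ to an element of $D_T$, on which $p$ is $0$ whenever
such an element exists. Interpret $H_T$ by a representative of it. The
other constants of functional sort are interpreted by representatives
of the functions they are meant to denote, $0$ by zero, and
$\varepsilon(x)$ by $x = 1$. All the equations and rules are then
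valid.

Since every subset of $D_T$ is represented, $\doteq$ is equality and
$\Nat$ holds everywhere. So $\Ext_k$ is valid. For the same reason, by
induction on $j$, the equivalence classes of $\approx_j$ correspond to
the elements of $N_j$, and this correspondence preserves membership.
\qed
\end{proof}

It remains to build universes with enough projectives. The construction
needs a seed, which we get from a relative constructible hierarchy.

\begin{proposition}\label{seed}
Let $\cM$ be a universe that satisfies $DC$ and where $N_k$ is
projective. Let $m > k$. There is a universe with these two properties
that has a seed, and whose structure $(N_0, \ldots, N_m)$ is that of
$\cM$.
\end{proposition}

\begin{proof}
The well-founded extensional accessible pointed graphs of $\cM$ form a
model $V$ of extensionality, pairing, union, power set, infinity,
bounded separation, foundation, transitive closure and Mostowski's
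collapsing principle, and $\cM$ is an extension of the universe of sets
of $V$ \cite[Sections 8 and 9]{Shulman}. So $V$ has the same sets $N_j$
as $\cM$, it satisfies $DC$, and $N_k$ is projective in it. We reason
in $V$, where $\Sigma = N_m$ is a transitive set.

Let $L_0 = \Sigma$, let $L_{\alpha+1}$ be the set of subsets of
$L_\alpha$ definable with parameters, and take unions at limits.
Replacement is not needed for this. The elements of $L_\alpha$ are
named by finite expressions over $\Sigma \cup \alpha$. Equality and
membership between names are defined by recursion on a fixed set, and
the quotient is collapsed by Mostowski's principle (compare
\cite{Mathias}). Let $L$ be the union of the $L_\alpha$. We use two
standard properties of this hierarchy, for limit $\alpha > \omega$.
Their usual proofs (see \cite[Chapter 13]{Jech}) are inductions inside a
level, and need only the existence of the levels and of collapses.
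\begin{itemize}
\item There is in $L$ a surjection from
$\Sigma \times \alpha^{<\omega}$ onto $L_\alpha$. Here finite sequences
of elements of $\Sigma$ are coded in $\Sigma$.
\item An elementary substructure of $L_\alpha$ that includes
$\Sigma \cup \{\Sigma\}$ collapses to some $L_\gamma$.
\end{itemize}

The transitive class $L$ satisfies pairing, union, infinity and bounded
separation. For power set, let $x, \Sigma \in L_\alpha$ and let
$y \subseteq x$ belong to $L_\beta$, for a large limit $\beta$. Let $\pi$
be a surjection onto $L_\beta$ as above. Close $L_\alpha \cup \{y\}$
under the partial functions that map $\vec{a}$ to
$\pi_s(\{b \mid L_\beta \models \varphi(\vec{a},b)\})$, for all formulas
$\varphi$ and all $s \in \Sigma$. The result is an elementary
substructure of $L_\beta$. It collapses to some $L_\gamma$, and the
collapse fixes $y$. Moreover it is a quotient of a subset of a set $E$
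of finite expressions that depends only on $L_\alpha$. So $\gamma$ is
less than the Hartogs ordinal of $\cP(E)$, which exists by Mostowski's
principle. All the subsets of $x$ in $L$ thus lie in one level, and they
form an element of the next one.

The sets of $L$ therefore form a universe. It has the same
$N_0, \ldots, N_m$ as $V$, and $\Sigma$ is a seed. A function $s$ from
$N_k$ or $\NN$ to $\Sigma$ is coded by
$\{\langle a,x \rangle \mid x \in s(a)\} \in N_m$, so it belongs to $L$.
Let $Y \in L$ and fix in $L$ a partial surjection $\pi$ from some
$\Sigma \times W$ onto $Y$. Given in $L$ a family $(Z_a)_{a \in N_k}$ of
non-empty subsets of $Y$, choose $s$ in $V$ so that all the
$\pi_{s(a)}(Z_a)$ are defined. They form a choice function in $L$. Given
in $L$ a total relation $R$ on $Y$ and $y_0 \in Y$, use $DC$ in $V$ to
find $s$ such that all the
$y_{n+1} = \pi_{s(n)}(\{y \mid y_n~R~y\})$ are defined. This sequence is
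defined by recursion from $s$, so it belongs to $L$. \qed
\end{proof}

\section{Amalgamation}\label{amalgamation}

In this section we reason inside a universe that satisfies $DC$. We fix
an ample set $P$ and two sets $\Sigma$ and $X$.

Our aim is to approximate a new projective set. An approximation will
describe some structure on this set through its pieces of size at most
$P$. Passing to a better approximation adds structure, and
Proposition~\ref{selection} shows that the added structure can make a
choice at every point, present or future.

Let $Q = (\Sigma + X + 2)^P$. A set is {\em small} if it can be injected
in $P$, and {\em moderate} if it can be injected in $Q$. Small sets are
projective. Since $P \times P$ and $\NN$ are small, the following sets
are moderate: $P$, $\Sigma$, $X$, $\cP(P \times P)$, $Q \times Q$,
$Q^{\NN}$, and the set of partial functions from $P$ to $Q$.

Let $\bI$ be the category of subsets of $P$ and injections. A {\em
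union} of a chain $Z_0 \ra Z_1 \ra \cdots$ in $\bI$ is a compatible
family of injections $Z_n \ra Z$ whose images cover $Z$. Every chain has
a union in $\bI$, because $\NN \times P$ is small.

\begin{definition}[Class]
A {\em class} is a category $\bT$ with a moderate set of objects and a
faithful functor $B \mapsto |B|$ to $\bI$, that has the following
property. For each chain $B_0 \ra B_1 \ra \cdots$ in $\bT$ and each
union $(|B_n| \ra Z)_n$, there is exactly one object $B$ such that
$|B| = Z$ and all these injections are arrows $B_n \ra B$.
\end{definition}

We call $B$ the union of the chain, and we write an arrow and its
underlying injection in the same way. Up to isomorphism, the objects of
a class are elements of $Q$. With this convention, the classes and the
functors between them form sets. A functor between classes is {\em
concrete} if it commutes with $|\cdot|$. By uniqueness, concrete
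functors preserve unions.

\begin{definition}[Reduct]
A {\em star} is a family of arrows $(a_j : A \ra B_j)_{j \in J}$, with
$J$ small and not empty. A family of injections $h_j : |B_j| \ra Z$ is
{\em disjoint} if $h_j a_j$ does not depend on $j$ and, for $j \neq j'$,
the images of $h_j$ and $h_{j'}$ meet only in the image of $|A|$.

A concrete functor $F : \bT' \ra \bT$ is a {\em reduct} if, for each
star $(A \ra B_j)_j$ in $\bT'$ and each disjoint family of arrows
$h_j : F B_j \ra D$ in $\bT$, there are an object $D'$ of $\bT'$ and an
arrow $e : D \ra F D'$ such that each $e h_j$ is an arrow
$B_j \ra D'$ of $\bT'$.

A class $\bT$ is {\em amalgamable} if $|\cdot| : \bT \ra \bI$ is a
reduct.
\end{definition}

Taking a star with a single arrow, we see that the property of a reduct
applies in particular to any one arrow $h : F B \ra D$. As usual,
$A/\bT$ is the category of arrows $u : A \ra B$ of $\bT$. It is a class,
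with $|u| = |B|$, and the identity of $A$ is an initial object.

\begin{proposition}\label{basic}
\begin{enumerate}
\item A composite of reducts is a reduct.
\item The projection $A/\bT \ra \bT$ is a reduct. If
$F : \bT' \ra \bT$ is a reduct, so is the induced functor
$A/\bT' \ra F A/\bT$.
\item In an amalgamable class, every star has a cocone.
\end{enumerate}
\end{proposition}

\begin{proof}
For 1, apply the two properties in turn. A disjoint family remains
disjoint when composed with an injection. For 2, the members of a star
under $A$ come with arrows $u_j : A \ra B_j$, and $h_j u_j$ does not
depend on $j$. In the first case, take $D$ itself with the arrow
$h_j u_j$. In the second, take the $D'$ and $e$ given by $F$, with the
arrow $e h_j u_j$. For 3, the disjoint union of $|A|$ and the sets
$|B_j| \setminus a_j(|A|)$ is small. This gives a disjoint family in
$\bI$, to which we apply the reduct $|\cdot|$. \qed
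\end{proof}

\begin{proposition}[Synchronization]\label{sync}
Let $\bT$ be amalgamable, $D$ an object of $\bT$, and $J$ a small set.
For each $j \in J$, let $F_j : \bT_j \ra \bT$ be a reduct and
$e_j : D \ra F_j B_j$ an arrow. There are an arrow $e : D \ra D^+$ in
$\bT$ and arrows $g_j : B_j \ra B_j^+$ in $\bT_j$ such that
$F_j B_j^+ = D^+$ and $g_j e_j = e$.
\end{proposition}

\begin{proof}
We may assume $J$ is not empty. Take a cocone $h_j : F_j B_j \ra D^1$
of the star $(e_j)_j$. As $F_j$ is a reduct and $J$ is projective, we
can choose for each $j$ an arrow $e_j^1 : D^1 \ra F_j B_j^1$ such that
$e_j^1 h_j$ is an arrow $B_j \ra B_j^1$. We are now in the initial
situation again. By $DC$ we obtain a chain
$D \ra D^1 \ra D^2 \ra \cdots$ in $\bT$ and chains
$B_j \ra B_j^1 \ra \cdots$ in the $\bT_j$, interleaved as
$$D \ra F_j B_j \ra D^1 \ra F_j B_j^1 \ra D^2 \ra \cdots$$
A union $Z$ of the $|D^n|$ is also a union of the $|B_j^n|$, for each
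$j$. Let $D^+$ and $B_j^+$ be the corresponding objects on $Z$, and $e$
and $g_j$ the arrows into them. The union of the interleaved chain is a
union of each of its two subchains. By uniqueness it is equal both to
$D^+$ and to $F_j B_j^+$. \qed
\end{proof}

\begin{definition}[Condition]
A {\em condition} is an amalgamable class $\bT$, whose objects are
elements of $Q$, with a chosen initial object $O_{\bT}$. We write $\cC$
for the category of conditions and reducts.

Let $U(\bT) = |O_{\bT}|$. For $x \in U(\bT)$ and $B$ in $\bT$, let $x^B$
be the image of $x$ by the arrow $O_{\bT} \ra B$. For
$F : \bT' \ra \bT$ in $\cC$, let $x \cdot F = x^{F O_{\bT'}}$, which is
an element of $U(\bT')$.
\end{definition}

Thus $U$ is a presheaf on $\cC$, and its restriction maps are injective.

\begin{proposition}\label{cones}
In $\cC$, any two arrows $F_1 : \bT_1 \ra \bT_0$ and
$F_2 : \bT_2 \ra \bT_0$ can be completed to a commutative square, and
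every sequence of arrows $F_n : \bT_{n+1} \ra \bT_n$ has a cone.
\end{proposition}

\begin{proof}
In each case, let $\bT$ be the limit of the diagram of categories. Its
objects are the pairs $(B^1,B^2)$ with $F_1 B^1 = F_2 B^2$, or the
sequences $(B^n)_n$ with $F_n B^{n+1} = B^n$. Its arrows are the
injections that are arrows in every component. It is a class, because
concrete functors preserve unions. It is enough to show that $\bT$ has
an object $A$ and that the projections are reducts. Then $A/\bT$ is the
required condition, by Proposition~\ref{basic}.

In the first case, we get an object by applying
Proposition~\ref{sync} to the two arrows
$O_{\bT_0} \ra F_i O_{\bT_i}$. Consider a star in $\bT$ and a disjoint
family $h_j : B_j^1 \ra D_1$ in $\bT_1$. As $F_2$ is a reduct, there is
an arrow $e : F_1 D_1 \ra F_2 D_2$ such that each $e h_j$ is an arrow
$B_j^2 \ra D_2$. Apply Proposition~\ref{sync} to the identity of
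$F_1 D_1$ and to $e$. We get an object $(D_1^+,D_2^+)$ of $\bT$ and
arrows $g_i : D_i \ra D_i^+$ with $g_1 = g_2 e$. Then
$g_1 h_j = g_2 e h_j$ is an arrow in both components. So the first
projection is a reduct, and the second is symmetrical.

In the second case, suppose given objects $D_r$ of $\bT_r$ and arrows
$D_r \ra F_r D_{r+1}$, for all $r \geq m$. Let $Z$ be a union of the
$|D_r|$. For each $n$, the images in $\bT_n$ of the $D_r$ with
$r \geq \max(m,n)$ form a chain, which has a union $D^n$ on $Z$. By
uniqueness, $(D^n)_n$ is an object of $\bT$. Taking $D_r = O_{\bT_r}$
shows that $\bT$ has an object. Now consider a star in $\bT$ and a
disjoint family $h_j : B_j^m \ra D_m$ in $\bT_m$. Using $DC$ and the
reducts $F_r$, we find $D_r$ and $D_r \ra F_r D_{r+1}$ such that each
composite $|B_j| \ra |D_r|$ is an arrow $B_j^r \ra D_r$. Then
$|D_m| \ra Z$ is an arrow $D_m \ra D^m$, and each $|B_j| \ra Z$ is an
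arrow of $\bT$. \qed
\end{proof}

\begin{proposition}[Selection]\label{selection}
Let $\bT$ be a condition and $I$ a moderate set. For each $i \in I$, let
$F_i : \bT_i \ra \bT$ be an arrow of $\cC$ and $c_i \in U(\bT_i)$.
Assume that
\begin{itemize}
\item[$(*)$] for each $D$ in $\bT$ and $x \in |D|$, there are $i \in I$,
$B$ in $\bT_i$ and an arrow $e : D \ra F_i B$ such that $e(x) = c_i^B$.
\end{itemize}
Then there are an arrow $F : \bT' \ra \bT$ of $\cC$ and a function that
assigns, to each $G : \bT'' \ra \bT'$ in $\cC$ and each
$x \in U(\bT'')$, an index $i$ and an arrow $G_x : \bT'' \ra \bT_i$ of
$\cC$ such that
$$F_i G_x = F G \qquad\mbox{and}\qquad c_i \cdot G_x = x$$
Moreover, for each $G' : \bT''' \ra \bT''$, this function assigns to
$G G'$ and $x \cdot G'$ the same index and the arrow $G_x G'$.
\end{proposition}

\begin{proof}
Call a triple $(i,B,e)$ as in $(*)$ a {\em marking} of $x$, and $i$ its
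{\em index}. The marking is {\em exact} if $F_i B = D$ and $e$ is the
identity.

An object of the category $\bT^*$ is an object $D$ of $\bT$ together
with an exact marking $(i_x,D_x)$ of every $x \in |D|$. An arrow is an
arrow $h : D \ra D'$ of $\bT$ that preserves the indices and is, for
each $x$, an arrow $D_x \ra D'_{h(x)}$ of $\bT_{i_x}$. The set of
objects is moderate. In the union of a chain, each point comes from some
stage. Its markings from that stage on form a chain, and their union is
the only possible marking of this point. So $\bT^*$ is a class.

\smallskip\noindent
{\em Step 1: markings can be made exact.} Let $D$ be in $\bT$, with a
marking $(i_x,B_x,e_x)$ of each $x \in |D|$. We claim that there are an
object $D^*$ of $\bT^*$, an arrow $e : D \ra D^*$ of $\bT$ such that
$e(x)$ has index $i_x$, and arrows $g_x : B_x \ra D^*_{e(x)}$ such that
$g_x e_x = e$.

Proposition~\ref{sync} gives an arrow $D \ra D^1$ and exact markings of
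the points in its image. Mark the other points of $D^1$, using $(*)$ and
the projectivity of small sets, and repeat. By $DC$ we get a chain
$(D^n)_n$. Each point of $D^n$ has exact markings in
$D^{n+1}, D^{n+2}, \ldots$, which have the same index and form a chain.
Taking the unions of all these chains proves the claim. In particular,
$\bT^*$ has an object.

\smallskip\noindent
{\em Step 2: the projection $\bT^* \ra \bT$ is a reduct.} Consider a
star $(a_j : A \ra B_j)_j$ in $\bT^*$ and a disjoint family
$h_j : B_j \ra D$ in $\bT$. Say that a marking $(i,B,e)$ of $x \in |D|$
is {\em compatible} if, whenever $x = h_j(y)$, the point $y$ has index
$i$ and $e h_j$ is an arrow $(B_j)_y \ra B$. Every $x$ has a compatible
marking.
\begin{itemize}
\item If $x$ is in the image of no $h_j$, use $(*)$.
\item If $x$ comes from a point $z$ of $A$, of index $i$, the arrows
$A_z \ra (B_j)_{a_j(z)}$ form a star in $\bT_i$. Apply the reduct $F_i$
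to this star and to $(h_j)_j$.
\item Otherwise, by disjointness, $x = h_j(y)$ for exactly one $j$ and
one $y$. Apply the reduct $F_i$, where $i$ is the index of $y$, to the
single arrow $h_j : F_i (B_j)_y \ra D$.
\end{itemize}
Choose a compatible marking of each point and apply Step 1. For
$x = h_j(y)$, the injection $e h_j = g_x e_x h_j$ is an arrow
$(B_j)_y \ra D^*_{e(x)}$. So each $e h_j$ is an arrow of $\bT^*$.

\smallskip\noindent
{\em Step 3: reading one marking is a reduct.} Let $A_0$ be in $\bT^*$
and let $z \in |A_0|$ have index $i$. We claim that the functor
$A_0/\bT^* \ra \bT_i$ that maps $u : A_0 \ra B$ to $B_{u(z)}$ is a
reduct.

Consider a star in $A_0/\bT^*$, with members $u_j : A_0 \ra B_j$, and a
disjoint family $h_j : (B_j)_{u_j(z)} \ra C$ in $\bT_i$. Let
$D = F_i C$ and $x = c_i^C$. Then $x = h_j(u_j(z))$ for all $j$, and
$(i,C,\mathrm{id})$ is a compatible marking of $x$. Carry out Step 2
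with this marking at $x$. Then $e = g_x$ is an arrow
$C \ra D^*_{e(x)}$ of $\bT_i$. The object $e h_j u_j : A_0 \ra D^*$ is
the one required.

\smallskip\noindent
{\em Step 4: conclusion.} Let $\bT' = A/\bT^*$ for some object $A$, and
let $F$ be its projection to $\bT$. By Step 2, $\bT'$ is a condition and
$F$ is a reduct. Given $G$, let $G^* : \bT'' \ra \bT^*$ be its composite
with the projection, and let $O$ be the initial object of $\bT''$. A
point $x \in U(\bT'')$ is a point of $G^* O$. Let $i$ be its index, and
define
$$G_x B = (G^* B)_{x^B}$$
This functor is the composite
$\bT'' \cong O/\bT'' \ra G^* O/\bT^* \ra \bT_i$, so it is a reduct by
Proposition~\ref{basic} and Step 3. The two equations hold because the
markings are exact. The last assertion holds because arrows of $\bT^*$
preserve indices and $(x \cdot G')^B = x^{G' B}$. \qed
\end{proof}

\section{Adding projective sets}

\begin{proposition}\label{step}
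Let $\cM$ be a universe that satisfies $DC$ and has a seed. Let $P$ be
an ample set and $X$ a non-empty set of $\cM$. There is an extension
$\cM'$ that satisfies $DC$, has a seed, and contains an ample set $P'$
with an injection $P \ra P'$ and a surjection $P' \ra X$.
\end{proposition}

\begin{proof}
Form the category $\cC$ in $\cM$, from $P$, $X$ and a seed $\Sigma$. Let
$\bX$ be the class of subsets of $P$ labeled by elements of $X$, with
the injections that preserve labels. It is amalgamable: the labels
transported along a disjoint family agree, and the remaining points can
receive a fixed label. Let $\bT_0 = A/\bX$, where $A$ is $P$ with a
constant label.

\smallskip\noindent
{\em The extension.} By Proposition~\ref{cones}, the non-empty sieves
form a topology on each slice $\cC/\bT$, the atomic topology. Let
$\Sh(\bT)$ be the topos of sheaves on this site, with values in $\cM$.
We use the following standard facts about atomic sites
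(\cite{BD}, \cite[Chapter III]{MM} and, over an arbitrary base topos,
\cite[C3.5]{Johnstone}).
\begin{itemize}
\item The topos $\Sh(\bT)$ is Boolean. Constant presheaves are sheaves,
and the functor $\cM \ra \Sh(\bT)$ that they define is logical. It is
full and faithful, since $\cC/\bT$ has a terminal object.
\item Sheafification preserves finite limits and epimorphisms.
Restriction along an arrow $\bT' \ra \bT$ is logical, and it commutes
with sheafification and with the formation of constant sheaves.
\item A map of sheaves is an epimorphism exactly when each element of
its codomain has a restriction that lies in its image.
\end{itemize}

Outside $\cM$, choose a sequence
$\bT_0 \leftarrow \bT_1 \leftarrow \cdots$ in $\cC$ that is {\em
generic}: for each arrow $F : \bT \ra \bT_n$, some composite
$\bT_m \ra \bT_n$ factors through $F$. There are countably many such
requirements, and Proposition~\ref{cones} meets each of them in one
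step.

Let $\cM'$ be the colimit of the $\Sh(\bT_n)$ along the restrictions.
It is a countable Boolean topos with a natural number object, and
$\cM \ra \cM'$ is full, faithful and logical. By genericity, to find an
element or a map in $\cM'$, for data given in $\Sh(\bT_n)$, it is enough
to find one after restriction along some $\bT \ra \bT_n$. In particular,
every non-initial object has a global element. So $\cM'$ is a universe.

\smallskip\noindent
{\em Dependent choice.} Let $R$ be a total relation on a sheaf $Y$ of
$\Sh(\bT_n)$, and $y_0$ a global element of $Y$. Each element of $Y$
has, after a restriction, an $R$-successor. By $DC$ in $\cM$, there are
arrows $\bT_n = \bT^0 \leftarrow \bT^1 \leftarrow \cdots$ and elements
$y_r$ over $\bT^r$, such that the restriction of $y_r$ is related to
$y_{r+1}$. Over a cone of this sequence, given by
Proposition~\ref{cones}, the restrictions of the $y_r$ form the required
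map $\NN \ra Y$.

\smallskip\noindent
{\em A seed.} Let $E$ be the presheaf such that $E(\bT)$ is the set of
arrows of $\cC$ with domain $\bT$. Given $Y$ in $\Sh(\bT_n)$, let $Z$ be
the set, in $\cM$, of pairs $(F,y)$ with $F$ an object of $\cC/\bT_n$
and $y \in Y(F)$. The triples $(F,y,G)$ such that $F G = F'$ form, as
$F'$ ranges over $\cC/\bT_n$, a subpresheaf of $Z \times E$. It is
mapped onto $Y$ by $(F,y,G) \mapsto y \cdot G$. So in $\cM'$ the set $Y$
is a quotient of a subset of $Z \times \hat{E}$, where $\hat{E}$ is the
sheafification of $E$. Well-orders of $\cM$ remain well-orders, since
they acquire no new subset. Hence $\Sigma \times \hat{E}$ is a seed.

\smallskip\noindent
{\em The generic set.} Let $\eta : U \ra \hat{U}$ be the sheafification
of $U$ on $\cC/\bT_0$. As $U(\bT_0) = P$ and restrictions are injective,
there is an injection $P \ra \hat{U}$. The labels give a map
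$\hat{U} \ra X$. Each $x \in X$ is a label of some object $B$ of
$\bT_0$, because $P + 1$ is small. So $x$ is in the image over
$B/\bT_0$, and by genericity the map is surjective in $\cM'$.

\smallskip\noindent
{\em The generic set is projective.} Let $q : Y \ra \hat{U}$ be an
epimorphism of $\Sh(\bT)$, where $\bT$ is one of the $\bT_n$. A {\em
witness} is a triple $(F,c,y)$, with $F : \bT' \ra \bT$ in $\cC$,
$c \in U(\bT')$, $y \in Y(F)$ and $q(y) = \eta(c)$. The witnesses form a
set of $\cM$. For $D$ in $\bT$ and $x \in |D|$, let $Z_{D,x}$ be the set
of witnesses such that some arrow $D \ra F O_{\bT'}$ maps $x$ to $c$.

This set is not empty. Indeed $x \in U(D/\bT)$, so there are
$G : \bT' \ra D/\bT$ and $y$ such that $q(y) = \eta(x \cdot G)$. Let $F$
be the composite of $G$ with the projection to $\bT$. The object
$G O_{\bT'}$ is an arrow $D \ra F O_{\bT'}$, and it maps $x$ to
$x \cdot G$.

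We now use the seed of $\cM$, with a partial surjection $\pi$ onto the
set of witnesses. Let $I$ be the set of triples $i = (s,D,x)$ such that
$\pi_s(Z_{D,x})$ is defined, and let $(F_i,c_i,y_i)$ be this witness.
The set $I$ is moderate and $(*)$ holds. Let $F : \bT' \ra \bT$ and the
arrows $G_x$ be given by Proposition~\ref{selection}. For
$G : \bT'' \ra \bT'$ and $x \in U(\bT'')$, with assigned index $i$, put
$$\sigma(x) = y_i \cdot G_x \in Y(F G)$$
The last assertion of that proposition says that $\sigma$ is a natural
transformation $U \ra Y$ over $\bT'$. Moreover
$q(\sigma(x)) = \eta(c_i \cdot G_x) = \eta(x)$. As $Y$ is a sheaf,
$\sigma$ extends to a section of $q$ over $\bT'$. By genericity, $q$ has
a section in $\cM'$.

\smallskip\noindent
{\em The set $P'$.} In $\cM'$, let $P'$ be the set of non-empty finite
sequences of elements of $\hat{U}$. Consider a family of non-empty sets
indexed by $P'$. By induction on $n$, choice holds for families of
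non-empty subsets of their union indexed by $\hat{U}^n$: for the
induction step, choose for each $x \in \hat{U}$ a choice function on
$\{x\} \times \hat{U}^n$. Countable choice then shows that $P'$ is
projective. As $\NN$ can be injected in $\hat{U}$, a pair of sequences
is coded by their concatenation, preceded by the length of the first.
So $P'$ is ample. It contains $\hat{U}$ and maps onto it. \qed
\end{proof}

\begin{proposition}\label{enough}
Let $\cM$ be a universe that satisfies $DC$ and has a seed, and let $P$
be an ample set of $\cM$. Then $\cM$ has an extension with enough
projectives, in which $P$ is still projective.
\end{proposition}

\begin{proof}
Start from $\cM_0 = \cM$ and $P_0 = P$. Apply Proposition~\ref{step} to
$\cM_n$, $P_n$ and a non-empty set $X_n$ of $\cM_n$, to get $\cM_{n+1}$
and $P_{n+1}$. As universes are countable, we can arrange that every
non-empty set of every $\cM_m$ is eventually taken as $X_n$. The colimit
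of the $\cM_n$ is an extension of $\cM$, and each of its non-empty sets
is a quotient of some $P_n$. A surjection onto $P_n$ in the colimit
comes from some $\cM_m$ with $m \geq n$. It has a section there, because
$P_n$ can be injected in the projective set $P_m$. \qed
\end{proof}

\section{Naive Skolemization as dependent choice}

\begin{theorem}\label{main}
Let $k \geq 0$ and let $A$ be a closed proposition of higher-order
arithmetic. The following are equivalent.
\begin{enumerate}
\item $A^*$ is provable in $\Ext_k$ modulo $\HT$.
\item $A$ holds in every universe with enough projectives where $N_k$ is
projective.
\item $A$ is provable in $Z_\omega + DC + AC_k$.
\end{enumerate}
In particular, $A^*$ is provable in $\HT$ if and only if $A$ is provable
in $Z_\omega + DC$.
\end{theorem}

\begin{proof}
Proposition~\ref{model} shows that 1 implies 2, and
Proposition~\ref{lower} that 3 implies 1.

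Suppose 3 fails. Then $A$ is false in a countable model of
$Z_\omega + DC + AC_k$, hence in a universe that satisfies $DC$ and
where $N_k$ is projective. Let $m > k$ bound the sorts that occur in
$A$. By Proposition~\ref{seed}, we may assume that this universe has a
seed. By Proposition~\ref{enough}, with $P = N_k$, it has an extension
with enough projectives where $N_k$ is projective. The proposition $A$
is still false there, so 2 fails.

The last statement is the case $k = 0$. \qed
\end{proof}

Every independence result over $ZF + DC$ that can be stated in
higher-order arithmetic now applies to naive Skolemization.

\begin{corollary}
If ZF is consistent, then $\HT$ proves the translation of none of the
following statements: the reals can be well ordered; there is a
non-principal ultrafilter on $\NN$; some set of reals lacks the Baire
property. If ZFC with an inaccessible cardinal is consistent, the same
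holds for the statement that some set of reals is not Lebesgue
measurable.
\end{corollary}

\begin{proof}
Under the first hypothesis, there is a model of $ZF + DC$ where every
set of reals has the Baire property \cite{Shelah}, and the three
statements fail in it. Under the second, there is one where every set of
reals is measurable \cite{Solovay}. Both yield models of
$Z_\omega + DC$, so Theorem~\ref{main} applies. \qed
\end{proof}

The model of Proposition~\ref{model} has two truth values, so the
theorem remains true if extensionality for the sort $o$ is added. In
contrast, $\Ext_2$ gives $AC_2$, and with it a well-ordering of the
reals.

This model validates the equations of $S$ and $K$, but it need not
identify two terms that are convertible only under a $\lambda$. The
proof of Proposition~\ref{lower} also applies to the formulation of
Simple Type Theory with full $\lambda$-conversion. We do not know
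whether its converse holds for that formulation.

\end{document}
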